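\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{On the Optimality of Extended KKT Points of MIMO Secrecy Rate Maximization over All Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy capacity of a Gaussian multiple-input multiple-output (MIMO) wiretap channel is the value of a non-convex problem over the joint distribution of the input and an auxiliary variable. For a sum power constraint and positive capacity, Mukherjee \emph{et al.} showed that this problem has a unique Karush--Kuhn--Tucker (KKT) point once the input is restricted to be Gaussian and the auxiliary variable is dropped. We remove both restrictions. We extend the KKT conditions to \emph{arbitrary joint distributions}, including one curvature inequality that is redundant in the Gaussian problem, and prove that the capacity-achieving Gaussian input is their only solution. It follows that there is no other local maximum if time sharing between two nearby schemes is allowed, or if the power constraint is replaced by a positive price on power. Under the constraint and without time sharing, we prove this for inputs that are not skewed, which include all symmetric ones. For inputs without an auxiliary variable, the residuals of the conditions give a dimension-free bound on the gap to capacity. An example shows that the curvature inequality cannot be dropped.
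\end{abstract}

\section{Introduction}

Wireless transmissions can be overheard, and physical layer security asks how much can be kept secret by exploiting the channel alone. The basic model is the wiretap channel (WTC) of Wyner~\cite{Wyner}. Csisz\'ar and K\"orner~\cite{CK} showed that its secrecy capacity is the largest value of $I(u;y_b)-I(u;y_e)$, where $y_b$ and $y_e$ are the outputs at the receiver and at the eavesdropper. The maximum is over the joint distribution of the input $x$ and an auxiliary variable $u$. The random map from $u$ to $x$ is called a prefix, and artificial noise is its best known example.

For the Gaussian multiple-input multiple-output (MIMO) WTC, it was proved in \cite{KW,OH,LS} that a Gaussian input without a prefix attains the maximum. The choice of its covariance is still a non-convex problem, for which local methods \cite{Li,MOT} and minimax methods \cite{LC,MOT} have been developed. Mukherjee, Kumar, Jorswieck, Ottersten and Tran \cite[Thm.~1]{MKJOT} explained the success of the local methods: under a sum power constraint, the covariance problem has exactly one Karush--Kuhn--Tucker (KKT) point whenever the capacity is positive. Lau, Nair and Yao~\cite{LNY} later used information-theoretic arguments to prove uniqueness of the local maximizer for related log-determinant problems, including one from the Gaussian broadcast channel.

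These uniqueness results compare Gaussian inputs with one another. They leave open whether a shaped constellation, a Gaussian mixture, or a scheme with non-Gaussian artificial noise can be locally optimal in the original problem. Without a prefix, this is excluded for degraded channels, because the objective is then concave in the input distribution (cf.~\cite{vanDijk}). Concavity fails in general. For finite alphabets, Salek and Hayashi~\cite{SH} recently gave a convergent iteration for the Csisz\'ar--K\"orner problem, and they report several local maxima already on a binary-input channel. We study the question for the Gaussian MIMO WTC with a sum power constraint and positive capacity, degraded or not. Our contributions are the following.
\begin{itemize}
\item We extend the KKT conditions to every joint distribution of $(u,x)$ with finite power, and prove that they have \emph{exactly one solution} (Theorem~\ref{thm:kkt}). For Gaussian inputs without a prefix they are equivalent to the usual KKT conditions, so \cite[Thm.~1]{MKJOT} is a special case.
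\item We deduce that \emph{every local maximum is global} when time sharing between two nearby schemes is allowed, or when power is priced rather than constrained (Theorem~\ref{thm:local}). Under the constraint and without time sharing, we prove this unless the input has a finite fourth moment and $\E[\|x\|^2x]\neq0$. That remaining case is not settled here.
\item For every input without a prefix, we bound the gap to capacity linearly in the residuals of the conditions, with no explicit dependence on the number of antennas (Theorem~\ref{thm:gap}).
\item The extended conditions contain a second-order inequality, and we show that it is needed. The problem without a prefix can have a non-Gaussian first-order KKT point whose rate is negative (Proposition~\ref{prop:ex}).
\end{itemize}

As in~\cite{MKJOT}, the proof tests each of two solutions against the other and adds the results. The identity that achieves this for arbitrary distributions is modeled on an infinitesimal form of the rotation argument of Geng and Nair~\cite{GN}, the kind of argument also behind~\cite{LNY}. We further use channel enhancement \cite{WSS,LS}, and multiplicative perturbations of a distribution in the manner of Gohari and Anantharam~\cite{GA}.

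\textit{Notation:} We write $(\cdot)\T$, $\tr$, $|\cdot|$ and $\|\cdot\|_1$ for the transpose, trace, determinant and nuclear norm, and $\|\cdot\|$ for the Euclidean norm. The semidefinite order is $\preceq$. For symmetric $X$, $X_-\succeq0$ is its negative part and $\sigma_{\max}(X)$ its largest eigenvalue. The $n\times n$ blocks of a $2n\times2n$ matrix $X$ are $X_{11},X_{12},X_{21},X_{22}$, and $(a;v)$ is the column that stacks $a$ and $v$. Relative entropy is denoted by $\KL$ and differential entropy by $h$. Rates are in nats.

\section{System Model and Secrecy Capacity Problem}

Alice sends $x\in\mathbb R^n$, while Bob and Eve observe
\begin{equation}
y_b=Hx+z_b,\qquad y_e=Gx+z_e .
\end{equation}
The matrices $H$ and $G$ are known and have arbitrary sizes and ranks. The noises are standard Gaussian and independent of everything Alice generates. Put $A=H\T H$ and $B=G\T G$.

A \emph{scheme} $\pi$ is the law of a pair $(u,x)$, where $u$ takes values in a standard Borel space and $\E\|x\|^2<\infty$. We write $Q=\E[xx\T]$. For a budget $P>0$, the secrecy capacity problem is
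\begin{equation}\label{eq:CK}
C_s=\sup\{R(\pi)\mid \tr Q\le P\},\qquad R(\pi)=I(u;y_b)-I(u;y_e).
\end{equation}
Up to a constant, its Lagrangian is $\mathcal L_\lambda(\pi)=R(\pi)-\frac\lambda2\tr Q$. A scheme is \emph{unprefixed} if $x$ is almost surely a function of $u$. Then $R(\pi)=I(x;y_b)-I(x;y_e)$, and we identify the scheme with the law of $x$.

We use the following known result \cite{KW,OH,LS}: for all $H$, $G$ and $P$,
\begin{equation}\label{eq:cov}
C_s=\max\{\tfrac12f(Q)\mid Q\succeq0,\ \tr Q\le P\},\qquad
f(Q)=\ln|I+HQH\T|-\ln|I+GQG\T| .
\end{equation}
Here $\frac12f(Q)$ is the rate of the unprefixed input $\mathcal N(0,Q)$. The capacity is positive exactly when $A-B$ is not negative semidefinite. The KKT conditions of \eqref{eq:cov} are
\begin{gather}
Z:=\lambda I-\nabla f(Q)\succeq0,\qquad ZQ=0,\label{eq:gkkt}\\
\tr Q\le P,\qquad\lambda\ge0,\qquad\lambda(\tr Q-P)=0.\label{eq:slack}
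\end{gather}

The complex model of \cite{MKJOT}, with input $q$ and budget $P_T$, is included. Take $x=\sqrt2(\mathrm{Re}\,q;\mathrm{Im}\,q)$ and $P=2P_T$, and replace each complex matrix $X$ by
$\left(\begin{smallmatrix}\mathrm{Re}X&-\mathrm{Im}X\\ \mathrm{Im}X&\mathrm{Re}X\end{smallmatrix}\right)$.
This map is injective and respects products, adjoints and the semidefinite order. It therefore sends distinct KKT points of the complex problem to distinct solutions of \eqref{eq:gkkt}--\eqref{eq:slack}.

\section{Uniqueness of the Extended KKT Point of \eqref{eq:CK}}

We state the conditions through minimum mean square error (MMSE) matrices. Let $M_b$ and $\bar M_b$ be the covariances of $x-\E[x|y_b]$ and $x-\E[x|u,y_b]$, and define $M_e$ and $\bar M_e$ from $y_e$ in the same way. Put $\Phi=A-AM_bA$ and $\Psi=B-BM_eB$. For a multiplier $\lambda$, define
\begin{align}
S&=A(M_b-\bar M_b)-B(M_e-\bar M_e)-\lambda Q,\\
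N&=\begin{pmatrix}\bar M_e-\bar M_b&M_bA-M_eB-\lambda Q\\ AM_b-BM_e-\lambda Q&\Phi-\Psi-\lambda I\end{pmatrix},\\
T&=(M_e-\bar M_e)-(M_b-\bar M_b)-\lambda Q^2 .
\end{align}
We call $(\pi,\lambda)$ an \emph{extended KKT point} if it satisfies \eqref{eq:slack} and
\begin{equation}\label{eq:ekkt}
S=0,\qquad N\preceq0,\qquad T\succeq0 .
\end{equation}
The first condition is stationarity under linear precoding (cf.~\cite{PV}). The second says that superimposing a weak message symbol does not help. The third concerns the curvature of $\mathcal L_\lambda$ under a reweighting of the input. All three are derived from local optimality in Section~\ref{sec:local}.

For an unprefixed scheme we have $\bar M_b=\bar M_e=0$, so
\begin{equation}\label{eq:unpre}
N=\begin{pmatrix}0&S\T\\ S&-Z\end{pmatrix},\qquad Z:=\lambda I-\Phi+\Psi,
\end{equation}
and \eqref{eq:ekkt} becomes
\[
AM_b-BM_e=\lambda Q,\qquad Z\succeq0,\qquad M_e-M_b\succeq\lambda Q^2 .
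\]
If moreover $x\sim\mathcal N(0,Q)$, then $\Phi=H\T(I+HQH\T)^{-1}H$, $M_b=Q-Q\Phi Q$ and $AM_b=\Phi Q$, and likewise for Eve. Thus $\Phi-\Psi=\nabla f(Q)$ and
\begin{equation}\label{eq:gauss}
S=-ZQ,\qquad T=-QZQ .
\end{equation}
In this case \eqref{eq:ekkt} is equivalent to \eqref{eq:gkkt}.

\begin{thm}\label{thm:kkt}
\emph{(a)} Suppose that $A-B$ has a positive eigenvalue. Then, among all schemes, problem \eqref{eq:CK} has exactly one extended KKT point $(\pi^\star,\lambda^\star)$. The scheme $\pi^\star$ is the unprefixed input $\mathcal N(0,Q^\star)$, where $Q^\star$ solves \eqref{eq:cov}, and $\lambda^\star>0$.

\emph{(b)} For any channel and any $\lambda>0$, exactly one scheme $\pi_\lambda$ satisfies \eqref{eq:ekkt}. It is an unprefixed zero-mean Gaussian input, and it maximizes $\mathcal L_\lambda$ over all schemes.
\end{thm}

\begin{IEEEproof}
\emph{Step 1: Estimation matrices.}
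Let $K_b$ and $\bar K_b$ be the second moment matrices of the conditional expectations of $(x;H\T z_b)$ given $y_b$ and given $(u,y_b)$, respectively. The vector $(x;H\T z_b)$ has second moment $\diag(Q,A)$. Since $Hx+z_b$ is observed, the error in estimating $z_b$ is $-H$ times the error in estimating $x$. By orthogonality,
\begin{equation}\label{eq:K}
K_b=\begin{pmatrix}Q&0\\0&A\end{pmatrix}-\begin{pmatrix}I\\-A\end{pmatrix}M_b\begin{pmatrix}I&-A\end{pmatrix}
=\begin{pmatrix}Q-M_b&M_bA\\ AM_b&A-AM_bA\end{pmatrix}.
\end{equation}
The same formula with $\bar M_b$ gives $\bar K_b$. As $\bar M_b\preceq M_b$, we have $0\preceq K_b\preceq\bar K_b$. Define $0\preceq K_e\preceq\bar K_e$ analogously, and put
\[
D=K_b-K_e,\qquad\bar D=\bar K_b-\bar K_e,\qquad\Gamma=\begin{pmatrix}0&Q\\Q&I\end{pmatrix},
\]
\begin{equation}\label{eq:F}
F_1=\diag(\bar D_{11}-D_{11},0),\qquad F_2=F_1+D,\qquad F_3=F_2-\bar D,\qquad N_i=F_i-\lambda\Gamma .
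\end{equation}
With $V=D_{22}-\bar D_{22}-\lambda I$, comparing blocks gives
\begin{equation}\label{eq:Ni}
N_1=-\begin{pmatrix}T&0\\0&0\end{pmatrix}-\lambda\begin{pmatrix}Q\\I\end{pmatrix}\begin{pmatrix}Q&I\end{pmatrix},\qquad
N_2=N,\qquad N_3=\begin{pmatrix}0&S\T\\S&V\end{pmatrix}.
\end{equation}
Throughout, $\hat x=\E[x|y_b]$ and $\hat z=\E[z_b|y_b]$, so that $y_b=H\hat x+\hat z$.

\emph{Step 2: The multiplier is positive.}
We claim that if $A-B$ has a positive eigenvalue, then no scheme satisfies $S=0$ and $N\preceq0$ with $\lambda=0$.

Maximize $v\T Av$ over the vectors $v$ in the range of $A+B$ with $v\T(A+B)v=1$. The maximum $\alpha$ lies in $(\frac12,1]$, and a maximizer satisfies $Av=\alpha(A+B)v$. Hence $Hv\ne0$ and $Bv=\theta Av$, where $\theta=(1-\alpha)/\alpha\in[0,1)$.

Let $\omega=(Av;v)$, and suppose that $S=0$ with $\lambda=0$. The first expression in \eqref{eq:K} gives
\[
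\omega\T\bar D\omega=v\T(A-B)v+v\T(A-B)\bar M_e(A-B)v\ge(1-\theta)v\T Av .
\]
From $S=0$ we obtain
\[
V=-A(M_b-\bar M_b)A+B(M_e-\bar M_e)B=-A(M_b-\bar M_b)(A-B),
\]
so $v\T Vv\ge-(1-\theta)v\T AM_bAv$. Since $N=N_3+\bar D$, it follows that
\[
\omega\T N\omega\ge(1-\theta)v\T\Phi v=(1-\theta)\E[(v\T H\T\hat z)^2].
\]
The last expectation is positive, because $\E[(v\T H\T\hat z)(v\T H\T y_b)]=\|Hv\|^2\neq0$. This proves the claim.

\emph{Step 3: An identity.}
For symmetric $2n\times2n$ matrices define
\[
\ip XY=\tr(X\Omega Y\Omega\T)=\tr(X_{11}Y_{22}+X_{22}Y_{11}-2X_{12}Y_{12}),\qquad
\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
This form is symmetric and bilinear, and it is nonnegative if $X,Y\succeq0$. Let $K$ and $K'$ be two matrices of the form \eqref{eq:K} for the same receiver, say Bob, built from $(Q,M)$ and $(Q',M')$. In $\ip K{K'}$ the term $\tr(MAM'A)$ occurs with coefficients $1$, $1$ and $-2$. It cancels, and we are left with
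\begin{equation}\label{eq:pair}
\ip K{K'}=\tr\bigl(QK'_{22}+Q'K_{22}-K_{12}-K'_{12}\bigr).
\end{equation}

Now fix a solution $(Q^\circ,Z^\circ,\lambda^\circ)$ of \eqref{eq:gkkt} with $Q^\circ\succeq0$ and $\lambda^\circ>0$. Let $\pi^\circ$ be the unprefixed input $\mathcal N(0,Q^\circ)$, and mark its matrices by $\circ$. By \eqref{eq:unpre}, \eqref{eq:gauss} and \eqref{eq:K},
\begin{equation}\label{eq:ref}
S^\circ=T^\circ=0,\qquad N^\circ=\diag(0,-Z^\circ),\qquad V^\circ=-(A+Z^\circ-B),\qquad\bar K_e^\circ=\diag(Q^\circ,B).
\end{equation}
For an arbitrary scheme $\pi$, set $r=\hat x-Q^\circ H\T\hat z$ and
\begin{equation}\label{eq:Delta}
\Delta=\lambda^\circ\E\|r\|^2+\tr\bigl(Z^\circ(M_b-\bar M_b)\bigr)+\tr\bigl((A+Z^\circ-B)\bar M_b\bigr).
\end{equation}
We show that, for every $\pi$ and every $\lambda$,
\begin{equation}\label{eq:master}
\Delta=\ip{N_1}{K_e^\circ}+\ip N{\bar K_e^\circ-K_e^\circ}-\tr S-(\lambda-\lambda^\circ)\tr(Q-Q^\circ).
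\end{equation}

Use $D=N_2-N_1$ and $\bar D=N_2-N_3$, first for $\pi$ and then for $\pi^\circ$. With \eqref{eq:Ni} and \eqref{eq:ref}, this yields
\begin{align}
\ip{\bar D}{\bar K_e^\circ}-\ip D{K_e^\circ}
&=\ip{N_1}{K_e^\circ}+\ip N{\bar K_e^\circ-K_e^\circ}-\tr(VQ^\circ),\label{eq:one}\\
\ip{\bar D^\circ}{\bar K_b}-\ip{D^\circ}{K_b}
&=\ip{N_1^\circ}{K_b}+\ip{N^\circ}{\bar K_b-K_b}-\ip{N_3^\circ}{\bar K_b}\notag\\
&=-\lambda^\circ\E\|r\|^2-\tr\bigl(Z^\circ(M_b-\bar M_b)\bigr)-\tr\bigl(V^\circ(Q-\bar M_b)\bigr)\notag\\
&=-\Delta-\tr(V^\circ Q).\label{eq:two}
\end{align}
When the left-hand sides are added, the terms that pair Bob with Eve cancel. Indeed, by \eqref{eq:pair},
\[
\ip D{K_e^\circ}+\ip{D^\circ}{K_b}=\ip{K_b}{K_b^\circ}-\ip{K_e}{K_e^\circ}
=\tr\bigl(QD^\circ_{22}+Q^\circ D_{22}-D_{12}-D^\circ_{12}\bigr),
\]
and the same holds with bars. For both schemes we have $D_{22}-\bar D_{22}=V+\lambda I$ and $D_{12}-\bar D_{12}=S\T+\lambda Q$, each with its own multiplier. Hence the left-hand sides of \eqref{eq:one} and \eqref{eq:two} add up to
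\[
-\tr(V^\circ Q+VQ^\circ)+\tr S+(\lambda-\lambda^\circ)\tr(Q-Q^\circ).
\]
Equating this with the sum of the right-hand sides proves \eqref{eq:master}.

\emph{Step 4: If $\Delta\le0$, then $\pi=\pi^\circ$.}
We first check that the enhanced matrix $\tilde A=A+Z^\circ$ satisfies $\tilde A\succ B$. From $Z^\circ Q^\circ=0$ and $\Phi^\circ=(I+AQ^\circ)^{-1}A$ we get
\[
(I+\tilde AQ^\circ)^{-1}\tilde A=\Phi^\circ+Z^\circ=\Psi^\circ+\lambda^\circ I\succ0 .
\]
Thus $\tilde A\succ0$. The matrix $((B+\epsilon I)^{-1}+Q^\circ)^{-1}$ tends to $\Psi^\circ$ as $\epsilon\downarrow0$. For small $\epsilon>0$ we therefore have
$(\tilde A^{-1}+Q^\circ)^{-1}\succ((B+\epsilon I)^{-1}+Q^\circ)^{-1}$,
and inverting twice gives $\tilde A\succ B+\epsilon I$.

All three terms in \eqref{eq:Delta} are thus nonnegative. If $\Delta\le0$, then $r=0$ almost surely, $\bar M_b=0$ and $\tr(Z^\circ M_b)=0$.

Let $\Sigma=I+HQ^\circ H\T$. The density $p_b$ of $y_b$ is smooth and positive, and differentiating the convolution that defines it gives $\hat z=-\nabla\ln p_b(y_b)$. Hence
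\begin{equation}\label{eq:score}
Hr=y_b-\Sigma\hat z=y_b+\Sigma\nabla\ln p_b(y_b).
\end{equation}
So $r=0$ forces $y_b\sim\mathcal N(0,\Sigma)$. Dividing characteristic functions shows that $Hx\sim\mathcal N(0,HQ^\circ H\T)$.

Next, $r=0$ gives $Z^\circ\hat x=0$, and $\tr(Z^\circ M_b)=0$ gives $Z^\circ(x-\hat x)=0$. Thus $Z^\circ x=0$, which means that $x=\tilde A^{-1}H\T(Hx)$. Therefore $x$ is zero-mean Gaussian. Its covariance is $\tilde A^{-1}AQ^\circ A\tilde A^{-1}=Q^\circ$, since $AQ^\circ=\tilde AQ^\circ$.

Finally, $\bar M_b=0$ says that the law of $x$ given $(u,y_b)$ is almost surely a point mass. By Bayes' rule, this law has a strictly positive density with respect to the law of $x$ given $u$. The latter is then a point mass as well, so $\pi$ is unprefixed and $\pi=\pi^\circ$.

\emph{Step 5: Conclusion.}
Suppose that $(\pi,\lambda)$ satisfies \eqref{eq:ekkt} with $\lambda\ge0$. Then $N_1\preceq0$ by \eqref{eq:Ni}, and \eqref{eq:master} gives
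\begin{equation}\label{eq:final}
\Delta\le-(\lambda-\lambda^\circ)\tr(Q-Q^\circ).
\end{equation}

For (a), let $Q^\circ$ be a maximizer in \eqref{eq:cov}. The constraints are convex and strictly feasible, so $Q^\circ$ satisfies \eqref{eq:gkkt}--\eqref{eq:slack} with some $\lambda^\circ$. Hence $(\pi^\circ,\lambda^\circ)$ is an extended KKT point. By Step 2, every extended KKT point has a positive multiplier and thus uses the full power $P$. The right-hand side of \eqref{eq:final} vanishes, so $\pi=\pi^\circ$ by Step 4. Then $0=S=(\lambda^\circ-\lambda)Q^\circ$ gives $\lambda=\lambda^\circ$.

For (b), let $Q^\circ$ maximize $f(Q)-\lambda\tr Q$ over $Q\succeq0$. A maximizer exists because $f$ grows at most logarithmically, and it satisfies \eqref{eq:gkkt} with $\lambda^\circ=\lambda$. Again \eqref{eq:final} and Step 4 show that $\pi^\circ$ is the only solution of \eqref{eq:ekkt}. By \eqref{eq:cov}, every scheme is matched by an unprefixed zero-mean Gaussian input with no smaller rate and no larger power. Hence $\pi^\circ$ maximizes $\mathcal L_\lambda$.
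\end{IEEEproof}

Theorem~\ref{thm:kkt} also covers signaling over blocks of $L$ channel uses, with channels $I_L\otimes H$ and $I_L\otimes G$ and budget $LP$. The covariance $I_L\otimes Q^\star$ satisfies the KKT conditions of that problem. Hence $L$ independent copies of $\pi^\star$ form its only extended KKT point, whatever dependence is allowed within a block.

\section{Consequences for Local Methods}\label{sec:local}

\subsection{Local Maxima}

We use small neighborhoods, since this makes the result stronger. A scheme is \emph{$\epsilon$-close} to $\pi$ if it can be produced as follows.
\begin{enumerate}
\item Adjoin to $(u,x)$ at most two independent fair signs.
\item Multiply the joint law by a probability density with values in $[1-\epsilon,1+\epsilon]$.
\item Add to $x$ a vector of norm at most $\epsilon$ that depends only on the signs.
\item Append any subset of the signs to $u$.
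\end{enumerate}
A \emph{local maximizer} is a feasible scheme that, for some $\epsilon>0$, is not beaten by any feasible scheme $\epsilon$-close to it. A feasible $\pi$ is a \emph{local maximizer of \eqref{eq:CK} with time sharing} if, for some $\epsilon>0$, no two schemes $\epsilon$-close to $\pi$ have average power at most $P$ and average rate above $R(\pi)$.

We call $\pi$ \emph{skewed} if $\E\|x\|^4<\infty$ and $\E[\|x\|^2x]\ne0$. An input is not skewed if $x$ and $-x$ have the same law or, in the complex model, if its law is invariant under some nontrivial phase rotation. This includes uniform PSK and symmetrically shaped QAM under any linear precoder.

\begin{thm}\label{thm:local}
Suppose that $A-B$ has a positive eigenvalue.

\emph{(a)} The scheme $\pi^\star$ is the only local maximizer of \eqref{eq:CK} with time sharing.

\emph{(b)} Without time sharing, $\pi^\star$ is the only local maximizer of \eqref{eq:CK} that is not skewed.

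\emph{(c)} For every $\lambda>0$, $\pi_\lambda$ is the only local maximizer of $\mathcal L_\lambda$ over all schemes.

All three statements remain true when the problems are restricted to unprefixed schemes.
\end{thm}

The input law of an $\epsilon$-close scheme is within quadratic Wasserstein distance $\epsilon+\sqrt{2\epsilon\tr Q}$ of that of $\pi$. Thus, for unprefixed schemes, Theorem~\ref{thm:local} also applies to local maxima in the Wasserstein topology, and hence to those in the weak topology.

The proof uses explicit perturbations. A \emph{move} consists of a bounded measurable function $\phi$ with $\E\phi(x)=0$, a vector $v\in\mathbb R^n$, and a type $i\in\{1,2,3\}$. Given $k\le2$ moves $(\phi_j,v_j,i_j)$ and a small $t>0$, draw signs $\xi\in\{\pm1\}^k$ and send $x_t$, where
\begin{equation}\label{eq:move}
\Pr(\xi\mid u,x)=2^{-k}\Bigl(1+t\sum_j\xi_j\phi_j(x)\Bigr),\qquad x_t=x+t\sum_j\xi_jv_j .
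\end{equation}
The marginal law of $\xi$ is uniform. A sign of type 1 is a time-sharing variable known to everyone. A sign of type 2 is appended to $u$. A sign of type 3 is not appended, and acts as artificial noise. For each value of the signs of type 1 we obtain a scheme that is $O(t)$-close to $\pi$. Let $R_t$ be the average rate of these schemes. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:exp}
Let $\gamma(\phi,v)=\|v\|^2+2v\T\E[x\phi(x)]$. There are quadratic forms $\rho_1,\rho_2,\rho_3$, continuous in $(\phi,v)\in L^2\times\mathbb R^n$, such that
\[
R_t=R(\pi)+\frac{t^2}2\sum_j\rho_{i_j}(\phi_j,v_j)+o(t^2),\qquad
\E\|x_t\|^2=\tr Q+t^2\sum_j\gamma(\phi_j,v_j).
\]
At $\phi(x)=a\T x$, the forms take the values $\rho_i=(a;v)\T F_i(a;v)$ and $\gamma=(a;v)\T\Gamma(a;v)$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
By Theorem~\ref{thm:kkt}, $\pi_\lambda$ maximizes $\mathcal L_\lambda$, and $\pi^\star=\pi_{\lambda^\star}$ has power $P$. So these schemes are maximizers of the stated kinds. It remains to exclude all others. For the problems restricted to unprefixed schemes we use only moves of types 1 and 2, which keep a scheme unprefixed.

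We start with an observation. If $\E x=0$, then every $a\T x$ is an $L^2$ limit of bounded functions of mean zero. Consequently,
\begin{equation}\label{eq:test}
\rho_i\le\lambda\gamma\ \text{ for all moves of type }i\quad\Longrightarrow\quad N_i\preceq0 .
\end{equation}
By \eqref{eq:Ni}, testing $N_1\preceq0$ on the vectors $(a;-Qa)$ gives $T\succeq0$. Also, $N_3\preceq0$ gives $S=0$, because the upper left block of $N_3$ is zero. For an unprefixed scheme, $N_2\preceq0$ already gives $S=0$ by \eqref{eq:unpre}. Thus \eqref{eq:ekkt} follows once $N_i\preceq0$ for the types in use.

\emph{Part (c).} A translation of $x$ does not change the rate, so a local maximizer of $\mathcal L_\lambda$ has $\E x=0$. A single move produces one or two nearby schemes, over which $\mathcal L_\lambda$ averages to $\mathcal L_\lambda(\pi)+\frac{t^2}2(\rho_i-\lambda\gamma)+o(t^2)$. Hence $\rho_i\le\lambda\gamma$ for all moves in use, and Theorem~\ref{thm:kkt}(b) applies.

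\emph{Parts (a) and (b).} In both cases $\pi$ is a local maximizer without time sharing. We first show that $\tr Q=P$ and $\E x=0$. Apply \eqref{eq:test} with $\lambda=0$ to the centered version of $\pi$. By Step 2 of the proof of Theorem~\ref{thm:kkt}, some move in use of type $i\ne1$ has $\rho_i>0$. After translating back, this move raises the rate of $\pi$ and changes its power by $O(t^2)$. If $\tr Q<P$, the new scheme is feasible for small $t$. If $\mu=\E x\ne0$, a further translation by $-t\mu$ saves power $2t\|\mu\|^2+O(t^2)$ and makes it feasible. Either case contradicts local maximality.

Next we find the multiplier. Let $i=3$, or $i=2$ in the unprefixed problem, so that $(F_i)_{11}=0$. Choose $v_0$ with $2v_0\T Qv_0=1$ and put $\lambda=2v_0\T(F_i)_{21}v_0$. For $c\in\mathbb R$, evaluate the forms $F_i$ and $\Gamma$ at $(cv_0/s;\,sv_0)$ and let $s\to0$. The values tend to $c\lambda$ and $c$. By Lemma~\ref{lem:exp} and density,
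\begin{equation}\label{eq:line}
\text{for every $c\in\mathbb R$, there are moves of type $i$ with $(\rho_i,\gamma)$ arbitrarily close to $(c\lambda,c)$.}
\end{equation}
If $\lambda$ were negative, the choice $c=-1$ would raise the rate and lower the power. So $\lambda\ge0$, and \eqref{eq:slack} holds.

Suppose now that some move $(\phi_1,v_1,i_1)$ has values $(\rho,\gamma)$ with $\delta=\rho-\lambda\gamma>0$. Take $\eta>0$ with $\lambda\eta<\delta$, and add a second move from \eqref{eq:line} with $c=-\gamma-\eta$. The two moves together have values close to $(\delta-\lambda\eta,-\eta)$. For small $t$ they raise the average rate and lower the average power. In case (a) this is impossible. Hence \eqref{eq:ekkt} holds, and $\pi=\pi^\star$ by Theorem~\ref{thm:kkt}(a).

In case (b) it is impossible if $i_1\neq1$, because then no time sharing occurs. It is also impossible if $i_1=1$ and $\Lambda(\phi_1):=\E[\phi_1(x)\|x\|^2]=0$. Indeed, \eqref{eq:move} then gives
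\[
\E\bigl[\xi_1\|x_t\|^2\bigr]=t\Lambda(\phi_1)+2tv_1\T\E x=0 .
\]
So the two time-shared schemes have the same power. Both are feasible, and one of them beats $\pi$.

To obtain $N_1\preceq0$, it remains to approximate $a\T x$ in $L^2$ by elements of the kernel of $\Lambda$, viewed as a linear functional on the bounded functions of mean zero. If $\E\|x\|^4=\infty$, then $\Lambda$ is unbounded in the $L^2$ norm, since otherwise the Riesz theorem would put $\|x\|^2$ in $L^2$. Its kernel is then dense. If $\E\|x\|^4<\infty$, then $\E[\|x\|^2x]=0$ because $\pi$ is not skewed. Take bounded mean-zero $\phi^{(m)}\to a\T x$ in $L^2$, so that $\Lambda(\phi^{(m)})\to0$. Either $\Lambda$ vanishes identically, or we fix $\chi$ with $\Lambda(\chi)=1$ and use $\phi^{(m)}-\Lambda(\phi^{(m)})\chi$. Thus \eqref{eq:ekkt} holds, and again $\pi=\pi^\star$.
\end{IEEEproof}

No time sharing within the budget exceeds $R(\pi^\star)=C_s$, so every optimal scheme is covered by Theorem~\ref{thm:local}(a). When $C_s>0$, the extended KKT conditions are therefore necessary as well as sufficient for optimality in \eqref{eq:CK}.

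\subsection{A Bound on the Gap to Capacity}

A numerical method satisfies \eqref{eq:ekkt} only approximately. The next result turns the residuals into a stopping rule that requires no knowledge of the optimal input.

\begin{thm}\label{thm:gap}
Let $\beta=\sigma_{\max}(B)$. For every unprefixed scheme $\pi$ and every $\lambda>0$,
\begin{equation}\label{eq:gap}
C_s-R(\pi)\le\frac\lambda2(P-\tr Q)+\frac{\lambda+\beta}{2\lambda^2}\Bigl((\lambda+2\beta)\|S\|_1+\tr Z_-+\lambda\beta\tr T_-\Bigr).
\end{equation}
\end{thm}

\begin{IEEEproof}
Take $\pi^\circ=\pi_\lambda$ and $\lambda^\circ=\lambda$ in Step 3 of the proof of Theorem~\ref{thm:kkt}, and let $\delta=\mathcal L_\lambda(\pi^\circ)-\mathcal L_\lambda(\pi)$. Since $C_s\le\mathcal L_\lambda(\pi^\circ)+\lambda P/2$, we have $C_s-R(\pi)\le\frac\lambda2(P-\tr Q)+\delta$.

Let $\KL_b$ and $\KL_e$ be the relative entropies of the two outputs under $\pi$ with respect to those under $\pi^\circ$. Then
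\[
h(y_b)=h(y_b^\circ)+\tfrac12\tr\bigl(\Phi^\circ(Q-Q^\circ)\bigr)-\KL_b,
\]
and similarly for Eve. Using \eqref{eq:gkkt}, we get $2\delta=\tr(Z^\circ Q)+2\KL_b-2\KL_e$.

The Gaussian logarithmic Sobolev inequality~\cite{Gross} states that, for $y$ with a smooth positive density $p$,
\[
2\KL\bigl(p\,\|\,\mathcal N(0,\Sigma)\bigr)\le\E\bigl\|\Sigma^{-1/2}\bigl(y+\Sigma\nabla\ln p(y)\bigr)\bigr\|^2 .
\]
By \eqref{eq:score}, this gives $2\KL_b\le\E[r\T\Phi^\circ r]$. Since $Z^\circ r=Z^\circ\hat x$, we also have $\tr(Z^\circ Q)=\E[r\T Z^\circ r]+\tr(Z^\circ M_b)$. Finally, $\KL_e\ge0$ and $\Phi^\circ+Z^\circ=\lambda I+\Psi^\circ\preceq(\lambda+\beta)I$. Together these yield
\[
2\delta\le(\lambda+\beta)\E\|r\|^2+\tr(Z^\circ M_b)\le\frac{\lambda+\beta}\lambda\,\Delta .
\]

On the other hand, inserting \eqref{eq:unpre}, \eqref{eq:K} and \eqref{eq:Ni} into \eqref{eq:master} gives
\[
\Delta\le-\tr(T\Psi^\circ)-\tr(ZM_e^\circ)+2\tr(S\T M_e^\circ B)-\tr S .
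\]
Here $0\preceq\Psi^\circ\preceq\beta I$. Moreover, $T^\circ=0$ implies $\lambda(Q^\circ)^2\preceq M_e^\circ\preceq Q^\circ$, and hence $0\preceq M_e^\circ\preceq Q^\circ\preceq\lambda^{-1}I$. Therefore
$\Delta\le\beta\tr T_-+\lambda^{-1}\tr Z_-+(1+2\beta/\lambda)\|S\|_1$, which proves \eqref{eq:gap}.
\end{IEEEproof}

The right-hand side of \eqref{eq:gap} vanishes at $(\pi^\star,\lambda^\star)$. For Gaussian inputs it is available in closed form through \eqref{eq:gauss}.

\section{An Example}

For unprefixed inputs with output densities $p_b$ and $p_e$, the first variation of $\mathcal L_\lambda$ is, up to a constant,
\[
\psi(x)=\KL\bigl(\mathcal N(Hx,I)\,\|\,p_b\bigr)-\KL\bigl(\mathcal N(Gx,I)\,\|\,p_e\bigr)-\tfrac\lambda2\|x\|^2 .
\]
The usual first-order KKT conditions over all input distributions consist of \eqref{eq:slack} and the requirement that the input be supported on the global maximizers of $\psi$. We now show that the theorem of \cite{MKJOT} does not carry over to these conditions, and that $T\succeq0$ cannot be removed from Theorem~\ref{thm:kkt}.

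\begin{prop}\label{prop:ex}
There are a channel with $n=2$, a budget with $C_s>0$, a multiplier $\lambda>0$ and an unprefixed input $\pi$ such that the first-order KKT conditions over all input distributions hold, $S=0$ and $N\preceq0$, and yet $R(\pi)<0$.
\end{prop}

\begin{IEEEproof}
For $z\sim\mathcal N(0,1)$ and $s>0$, put
\[
e_s(\tau)=\E\ln\bigl(1+e^{-2(s\tau+\sqrt sz)}\bigr),\qquad
m(s)=1-\E\tanh(s+\sqrt sz)=\E\sech^2(s+\sqrt sz).
\]
Both expressions for $m(s)$ equal the MMSE of a fair sign at signal-to-noise ratio $s$. The function $e_s$ is positive and decreasing, with $e_s'(1)=-sm(s)$ and $e_s''(\tau)=s^2\E\sech^2(s\tau+\sqrt sz)$. From $\sech^2w\le\sqrt2e^{-w/2}$ we get
\begin{equation}\label{eq:sech}
\E\sech^2(100\tau+10z)\le\sqrt2\,e^{12.5-50\tau}.
\end{equation}
Also, $m(1)\ge\Pr(|1+z|\le1)\sech^2(1)>0.19$. Hence $\lambda:=m(1)-100\,m(100)$ lies in $(0,1)$. Take
\[
H=\diag\bigl(\sqrt{3\lambda/2},\,1\bigr),\qquad G=\diag(0,10),\qquad P=1+\frac1{3\lambda}.
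\]
Then $C_s>0$. Let $x_1\sim\mathcal N(0,1/(3\lambda))$, and let $x_2$ be an independent fair sign, so that $\tr Q=P$.

The function $\psi$ is a sum over the two coordinates. The first summand is constant, because $A_{11}/(1+A_{11}Q_{11})=\lambda$, where in this proof the subscripts denote scalar entries. The second summand is the even function
\[
\psi_2(\tau)=-\tfrac{99}2(\tau-1)^2-e_1(\tau)+e_{100}(\tau)-\tfrac\lambda2\tau^2 .
\]
The choice of $\lambda$ gives $\psi_2'(1)=0$. For $\tau\ge\frac12$, \eqref{eq:sech} gives $\psi_2''(\tau)\le-99+10^4\sqrt2e^{-12.5}<0$. For $0\le\tau\le\frac12$,
\[
\psi_2(\tau)\le-\tfrac{99}8+e_{100}(0)\le-\tfrac{99}8+\ln2+\tfrac{20}{\sqrt{2\pi}}<-3 .
\]
Jensen's inequality gives $e_1(1)\le\ln2$, so $\psi_2(1)>-2$. Thus $\psi_2$ is maximized at $\pm1$, and the first-order conditions hold. Direct substitution gives $S=0$ and $Z=\diag(0,-\psi_2''(1))\succeq0$, so $N\preceq0$.

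Finally, $I(x;y_b)\le\frac12\ln\frac32+\frac12\ln2$ and $I(x;y_e)=\ln2-e_{100}(1)$. The inequality $\ln(1+w)\le\sqrt w$ gives $e_{100}(1)\le e^{-50}$. Therefore $R(\pi)\le\frac12\ln\frac34+e^{-50}<0$.
\end{IEEEproof}

The curvature inequality detects this point, since the second diagonal entry of $T$ is $m(100)-m(1)-\lambda<0$. Two independent copies of the input give the same example in the complex model, with QPSK on the second antenna.

\section{Conclusion}

For the Gaussian MIMO WTC with a sum power constraint and positive secrecy capacity, uniqueness of the KKT point extends from Gaussian covariances to all input distributions and all prefixes, provided that one curvature inequality is included. That inequality is redundant for unprefixed Gaussian inputs and cannot be dropped in general. As a result, every suboptimal scheme can be improved by time sharing between two arbitrarily small perturbations of it, and a single perturbation suffices if the scheme is not skewed. Whether a skewed local maximizer can exist under the power constraint without time sharing remains open.

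\appendix[Proof of Lemma~\ref{lem:exp}]

The power formula follows from $\E[\xi_j|x]=t\phi_j(x)$ and the uniformity of $\xi$.

For the rate, consider Bob, and write $y=Hx+z$ and $y_t=Hx_t+z$. Let $w$ be either a constant or $u$, and define, under the unperturbed law,
\[
\kappa_w(\phi,v)=\E\Bigl[\bigl(\E[\phi(x)+v\T H\T z\mid w,y]\bigr)^2\Bigr].
\]
This is a continuous quadratic form on $L^2\times\mathbb R^n$. At $\phi(x)=a\T x$ it equals $(a;v)\T K_b(a;v)$ if $w$ is constant, and $(a;v)\T\bar K_b(a;v)$ if $w=u$. We claim that, for every $J\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq:MI}
I(\xi_J;w,y_t)=\frac{t^2}2\sum_{j\in J}\kappa_w(\phi_j,v_j)+o(t^2).
\end{equation}

Put $\phi_\xi=\sum_j\xi_j\phi_j$ and $v_\xi=\sum_j\xi_jv_j$. Given $\xi$, the law of $(u,x,z+tHv_\xi)$ has the following density with respect to the unperturbed law of $(u,x,z)$:
\[
\bigl(1+t\phi_\xi(x)\bigr)\exp\bigl(tv_\xi\T H\T z-\tfrac{t^2}2\|Hv_\xi\|^2\bigr)
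=1+t\bigl(\phi_\xi(x)+v_\xi\T H\T z\bigr)+O(t^2).
\]
The remainder is $O(t^2)$ in $L^2$, because $\phi_\xi$ is bounded and $z$ is Gaussian. Average over the signs outside $J$, and take the conditional expectation given $(w,y)$. This shows that, given $\xi_J$, the law of $(w,y_t)$ has density
\[
\ell_t=1+tg+O(t^2)\ \text{ in }L^2,\qquad g=\sum_{j\in J}\xi_j\,\E[\phi_j(x)+v_j\T H\T z\mid w,y],
\]
with respect to the unperturbed law of $(w,y)$.

Write $s\ln s-s+1=(s-1)^2\zeta(s)$. The function $\zeta$ is continuous on $[0,\infty)$, with $0\le\zeta\le1$ and $\zeta(1)=\frac12$. As $t\to0$, we have $(\ell_t-1)^2/t^2\to g^2$ in $L^1$ and $\zeta(\ell_t)\to\frac12$ in probability. Hence
\[
\E[\ell_t\ln\ell_t]=\tfrac{t^2}2\E[g^2]+o(t^2).
\]
The mutual information in \eqref{eq:MI} is the average of this relative entropy over $\xi_J$, minus its value for $J=\emptyset$, which is $o(t^2)$. The cross terms in $g^2$ average to zero, and \eqref{eq:MI} follows.

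Let $J_i$ index the signs of type $i$, and let $J=J_1\cup J_2$. Given $\xi$, the outputs $y_t$ and $y$ differ by a constant, so $I(u;y_t|\xi)=I(u;y|\xi)$. The chain rule then gives
\begin{align*}
I(u,\xi_{J_2};y_t\mid\xi_{J_1})={}&I(u;y)-I(\xi_J;u)+\bigl[I(\xi;u,y)-I(\xi;y)\bigr]\\
&+\bigl[I(\xi;y_t)-I(\xi_{J_1};y_t)\bigr]-\bigl[I(\xi;u,y_t)-I(\xi_J;u,y_t)\bigr].
\end{align*}
Subtracting the same expression for Eve yields $R_t$, and the term $I(\xi_J;u)$ cancels. Apply \eqref{eq:MI} to each bracket, with all $v_j$ replaced by $0$ in the first one. Let $d$ and $\bar d$ be the differences between Bob's and Eve's forms $\kappa_w$, for constant $w$ and for $w=u$, respectively. We obtain the claimed expansion with
\[
\rho_1=\bar d(\phi,0)-d(\phi,0),\qquad\rho_2=\rho_1+d(\phi,v),\qquad\rho_3=\rho_2-\bar d(\phi,v).
\]
At $\phi(x)=a\T x$, the forms $d$ and $\bar d$ have matrices $D$ and $\bar D$. By \eqref{eq:F}, $\rho_i$ then has matrix $F_i$.\hfill$\blacksquare$

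\end{document}
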